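\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{main}{Main Result}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\rdef}{\rho^{\mathrm{def}}}
\newcommand{\Ldef}{\Lambda^{\mathrm{def}}}
\newcommand{\tdef}{\tau_{\mathrm{def}}}
\newcommand{\tsym}{\tau_{\mathrm{sym}}}
\newcommand{\tgen}{\tau_{\mathrm{gen}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}
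\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Necessary and Sufficient Condition for Structured\\ Pseudospectral Shattering at the Linear Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which random perturbations shatter the pseudospectrum of every definite, every symmetric, or every square matrix pencil at a level proportional to their size. The perturbation $\mu V$ may be any Gaussian or log-concave random matrix, with arbitrary linear structure and arbitrary dependence among its entries. For each class of pencils we define a constant $\tau$ from the second moments of the $1\times1$ or $2\times2$ compressions of $V$. Every $n\times n$ pencil in the class is shattered at level $\mu\tau/\mathrm{poly}(n)$, while some pencil is not shattered beyond level $O(\mu\tau+\mu^2)$. We obtain this from (1) a compression principle, which gives the worst-case probability of $k$ small singular values, or of a small eigenvalue gap, for a Gaussian matrix of arbitrary covariance up to polynomial factors, and (2) a comparison between structured and unstructured distances to a multiple eigenvalue. In particular, Wishart perturbations shatter definite pencils, which settles a question of Demmel, Dumitriu, and Schneider. Random diagonal perturbations shatter all real or complex symmetric pencils, definite or not, but fail exponentially badly for indefinite Hermitian ones.
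\end{abstract}

{\small
\noindent\textbf{Keywords:} Pseudospectral shattering, definite matrix pencil, Minami estimate, Wilkinson distance, log-concave random matrix

\noindent\textbf{MSC Class:} 15A22, 60B20, 65F15}

\section{Introduction}\label{sec:intro}
The eigenvalues of an $n\times n$ pencil $(A,B)$ are the points $z=\alpha/\beta$ of the Riemann sphere at which $\beta A-\alpha B$ is singular. With the normalization $|\alpha|^2+|\beta|^2=1$, its \textit{$\epsilon$-pseudospectrum} is
\begin{equation}
\Lambda_\epsilon(A,B)=\{\alpha/\beta:\sigma_n(\beta A-\alpha B)\le\epsilon\},
\end{equation}
which collects the eigenvalues of all pencils $(A+E,B+F)$ with $\|E\|_2^2+\|F\|_2^2\le\epsilon^2$. Besides general pencils, we consider two structured classes. A pencil is \textit{symmetric} if $A=A^T$ and $B=B^T$, with real or complex entries. It is \textit{definite} if $A$ and $B$ are Hermitian and its Crawford number $\gamma(A,B)=\min_{\|x\|_2=1}|x^H(A+iB)x|$ is positive.

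Randomized divide-and-conquer eigensolvers \cite{BGKS,DDS24,DDS25} begin by replacing their input with
\begin{equation}\label{eq:pert}
(\tA,\tB)=(A+\mu V_1,\;B+\mu V_2),
\end{equation}
where $V_1,V_2$ are independent copies of a random matrix $V$. They rely on \textit{pseudospectral shattering}: for an $\epsilon$ that is only polynomially small, each eigenvalue of the perturbed problem lies in its own component of the $\epsilon$-pseudospectrum. We call the largest such $\epsilon$ the \textit{shattering radius} (see Definition \ref{def:radius}).

So far, shattering has been proved one ensemble at a time. It is known for Ginibre matrices \cite{BGKS,DDS24}, for real matrices with independent continuous entries \cite{BGKS2,JSS}, and for sparse Bernoulli--Gaussian matrices \cite{SSZ}. For definite pencils, Demmel, Dumitriu, and Schneider \cite{DDS25} deduced it for diagonal matrices and for the Gaussian unitary ensemble (GUE) from estimates of Minami \cite{Minami} and Aizenman et al.\ \cite{APSS}. They asked about other Hermitian ensembles, left the Wishart case open, and pointed to sparse pencils as a next target. All of these proofs use independence of the entries, which is lost when $V$ has to respect a structure such as Toeplitz or Hankel form. This raises two questions:
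\begin{enumerate}
\item Given an arbitrary ensemble, how can we tell whether it shatters every pencil in a class?
\item How much does definiteness matter? In particular, can diagonal noise, which preserves sparsity, shatter indefinite pencils?
\end{enumerate}

We work with ensembles of the form
\begin{equation}\label{eq:ens}
V=\sum_{j=1}^m x_jE_j,\qquad E_j\in\C^{n\times n},
\end{equation}
where $x\in\R^m$ has mean zero, identity covariance, and a log-concave density. We call $V$ \textit{log-concave}, and \textit{Gaussian} if $x$ is standard normal. Every nonconstant log-concave random matrix has this form with $m\le2n^2$ once its mean is absorbed into $(A,B)$. The answer to the first question is given by the constants in Table \ref{tab}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|ccc}
Pencils & Values of $V$ & Constant $\tau$ & Failure bound for Gaussian $V$\\ \hline
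Definite & Hermitian & $\tdef^2=\min_{U,P}\E\,\dist(U^HVU,\R P)^2$ & $Cn^3\epsilon/(\mu\tau)$\\
Symmetric & symmetric & $\tsym^2=\min_{u}\E\,|u^TVu|^2$ & $200\,n^2m\,\epsilon/(\mu\tau)$\\
General & arbitrary & $\tgen^2=\min_{u,w}\E\,|w^TVu|^2$ & $200\,n^2m\,\epsilon/(\mu\tau)$
\end{tabular}
\caption{Here $u,w\in\C^n$ are unit vectors, $U\in\C^{n\times2}$ has orthonormal columns, and $P$ is a $2\times2$ positive semidefinite matrix with $\|P\|_F=1$. Distances are measured in the Frobenius norm.}\label{tab}
\end{table}

\begin{main}
Fix a row of Table \ref{tab} and a log-concave ensemble $V$ with $m\le 2n^2$ and constant $\tau$. Let $M\ge4(\E\|V\|_F^2)^{1/2}$ and $\mu>0$. In the definite case, consider only pencils with $\gamma(A,B)\ge2\mu M$.
\begin{enumerate}
\item For every pencil in the class and every $\epsilon>0$, the shattering radius of $(\tA,\tB)$ is at most $\epsilon$ with probability at most $Cn^7\epsilon/(\mu\tau)$. In the definite case, add $2\,\PP[\|V\|_2>M]$ to this bound.
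\item If $\mu M\le c$, then for some pencil in the class with $\|A\|_2,\|B\|_2\le2$, the shattering radius of $(\tA,\tB)$ is at most $2\mu\tau+C\mu^2M^2$ with probability at least $5/8$.
\end{enumerate}
Here $c$ and $C$ are positive absolute constants.
\end{main}

Thus a sequence of ensembles guarantees a shattering radius of $\mu/\mathrm{poly}(n)$, for all pencils in a class and all small $\mu$, if and only if $\tau\ge1/\mathrm{poly}(n)$. The pencil $(0,I)$ shows that this linear rate in $\mu$ is the best possible. When $\tau$ is negligible, the result does not decide whether shattering holds at a slower rate such as $\mu^2$. We also make no claim that the powers of $n$ are optimal.

The constants can often be estimated in a few lines. We do this for Wishart, Toeplitz, Hankel, and Kronecker-sum perturbations. For the second question, diagonal noise has $\tsym=n^{-1/2}$, so it shatters every symmetric pencil, even a singular one. On the other hand, there is an indefinite Hermitian pencil whose shattering radius is at most $2^{-n}$ after every small real diagonal perturbation.

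The closest earlier result for arbitrary covariance is due to Nie \cite{Nie}, who bounded the smallest singular value of a jointly Gaussian matrix in terms of its $1\times1$ compressions. Shattering requires control of two eigenvalues at once, and our compression principle (Theorems \ref{thm:comp} and \ref{thm:two}) provides this with the correct tail exponents. Section \ref{sec:compare} gives a detailed comparison.

Section \ref{sec:back} collects background on the shattering radius and on random vectors. We treat definite pencils in Section \ref{sec:def} and the other two classes in Section \ref{sec:indef}. Section \ref{sec:ex} contains examples and the connection to divide-and-conquer.

\subsection{Notation}
Throughout, $n\ge2$. We write $\|\cdot\|_2$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\dots\ge\sigma_n$ for singular values. Spaces of matrices and of pencils carry the Frobenius inner product, and $\vol(X_1,\dots,X_r)$ is the $r$-dimensional volume of the real parallelepiped spanned by the $X_i$. A \textit{$k$-frame} is a matrix $U\in\C^{n\times k}$ with orthonormal columns, and $U_\perp$ completes it to a unitary matrix. For Hermitian $H$, $\gap(H)$ is the least distance between two eigenvalues, counted with multiplicity. The chordal metric is $\chi(\alpha/\beta,\alpha'/\beta')=|\alpha\beta'-\alpha'\beta|$. Positive constants $c,C$ are absolute, while $c_k,C_k$ depend only on $k$. All of them may change from line to line.

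\section{Background}\label{sec:back}
A definite pencil is diagonalizable by congruence and has its eigenvalues in $\widehat\R=\R\cup\{\infty\}$. It remains definite under Hermitian perturbations with $\|E\|_2^2+\|F\|_2^2<\gamma(A,B)^2$ \cite[Chapter VI]{SS}. The relevant pseudospectrum is therefore
\[
\Ldef_\epsilon(A,B)=\Lambda_\epsilon(A,B)\cap\widehat\R,\qquad\epsilon<\gamma(A,B),
\]
which is the set denoted $\Lambda_\epsilon^{\mathrm{sym}}$ in \cite[Lemma 2.5]{DDS25}.

\subsection{The Shattering Radius}
\begin{defn}\label{def:radius}
The \textit{shattering radius} $\rho(A,B)$ is the supremum of all $\epsilon$ for which $(A,B)$ is regular and has $n$ distinct eigenvalues lying in different connected components of $\Lambda_\epsilon(A,B)$. In the definite class we use instead $\rdef(A,B)$, defined in the same way from $\Ldef_\epsilon(A,B)$ and $\epsilon<\gamma(A,B)$. Either radius is zero if no such $\epsilon$ exists.
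\end{defn}

Both radii are essentially distances to a multiple eigenvalue.

\begin{lem}\label{lem:rdef}
Let $(A,B)$ be definite, let $H_\theta=A\cos\theta-B\sin\theta$, and put $\delta=\min_{\theta\in\R}\sigma_{n-1}(H_\theta)$. Then $\rdef(A,B)=\min\{\gamma(A,B),\delta\}$.
\end{lem}
\begin{proof}
Let $0\le\epsilon<\min\{\gamma(A,B),\delta\}$. The eigenvalues are distinct, because the pencil is diagonalizable and $\delta>0$. Suppose that two of them lie in one component of $\Ldef_\epsilon$. Then $\sigma_n(H_\theta)\le\epsilon$ on an interval at both ends of which $H_\theta$ is singular. On this interval $H_\theta$ has exactly one eigenvalue $\lambda(\theta)$ in $[-\epsilon,\epsilon]$. It is separated from the others, and hence smooth. By Rolle's theorem $\lambda'(\theta)=0$ somewhere. For the corresponding unit eigenvector $u$,
\[
\gamma(A,B)^2\le(u^HAu)^2+(u^HBu)^2=\lambda(\theta)^2+\lambda'(\theta)^2\le\epsilon^2,
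\]
a contradiction.

Conversely, let $\delta\le\epsilon<\gamma(A,B)$. There are $\theta$ and a Hermitian $G$ with $\|G\|_2\le\epsilon$ such that $H_\theta+G$ has nullity at least two. For $s\in[0,1]$, the pencil $(A+sG\cos\theta,B-sG\sin\theta)$ is definite with spectrum in $\Ldef_\epsilon(A,B)$. It has a multiple eigenvalue at $s=1$. By continuity, two eigenvalues of $(A,B)$, counted with multiplicity, share a component.
\end{proof}

Now let $\mathcal M$ be either $\C^{n\times n}$ or the space of complex symmetric matrices. Let $\Delta(A,B)$ be the discriminant of the binary form $\det(\beta A-\alpha B)$. It is a homogeneous polynomial of degree $2n(n-1)$ that does not vanish identically on $\mathcal M^2$. Its zero set $\Sigma\subset\mathcal M^2$ consists of the singular pencils and those with a multiple eigenvalue. The \textit{Wilkinson distance} $d(A,B)$ is the distance from $(A,B)$ to $\Sigma$. Its connection with coalescing pseudospectra is well known \cite{AB,AAB}. We include a proof that covers the symmetric class.

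\begin{lem}\label{lem:wilk}
If $\Delta(A+E,B+F)=0$ for some $E,F\in\C^{n\times n}$, then $\rho(A,B)\le(\|E\|_2^2+\|F\|_2^2)^{1/2}$. Moreover, $d(A,B)/\sqrt2\le\rho(A,B)\le d(A,B)$ for $(A,B)\in\mathcal M^2$.
\end{lem}
\begin{proof}
Let $\epsilon^2=\|E\|_2^2+\|F\|_2^2$ and follow $(A+sE,B+sF)$ up to the first $s\ge0$ at which $\Delta$ vanishes. If that pencil is singular, then $\Lambda_\epsilon(A,B)$ is the whole sphere. Otherwise two eigenvalue paths meet inside $\Lambda_\epsilon(A,B)$. This proves the first claim, and hence $\rho\le d$.

Next let $\sqrt2\epsilon<d(A,B)$. On the closed ball $\mathcal B\subset\mathcal M^2$ of radius $\sqrt2\epsilon$ about $(A,B)$, the eigenvalues can be labeled as continuous, pairwise distinct functions $\lambda_1,\dots,\lambda_n$. Let $\Omega$ be the compact set of pairs of unit vectors $(\alpha,\beta)$ and $u$ for which $r=(\beta A-\alpha B)u$ has norm at most $\epsilon$. In the general and symmetric cases, respectively, put
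\[
G=-ru^H\qquad\text{and}\qquad G=-ru^H-\bar u\,r^T(I-uu^H).
\]
Then $G\in\mathcal M$, $Gu=-r$, and $\|G\|_F\le\sqrt2\epsilon$. So $(A+\bar\beta G,B-\bar\alpha G)$ lies in $\mathcal B$ and has the eigenvalue $\alpha/\beta$. The label of this eigenvalue partitions $\Omega$ into compact sets $\Omega_1,\dots,\Omega_n$.

The map $(\alpha,\beta,u)\mapsto\alpha/\beta$ sends $\Omega$ onto $\Lambda_\epsilon(A,B)$. Its fibers are connected, since a sublevel set of a Hermitian form on the complex unit sphere is connected. The images of the $\Omega_i$ are therefore disjoint compact sets that cover $\Lambda_\epsilon(A,B)$. Taking $r=0$ shows that the $i$-th contains $\lambda_i(A,B)$. Hence $\rho(A,B)\ge\epsilon$.
\end{proof}

\subsection{Gaussian and Log-Concave Vectors}
The \textit{principal deviations} $s_1\ge s_2\ge\cdots$ of a random vector are the square roots of the eigenvalues of its covariance.

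\begin{lem}\label{lem:gauss}
Let $X,X_1,X_2,\dots$ be independent copies of a centered Gaussian vector in $\R^K$. For $t>0$ and $r\le K$,
\[
c_K\prod_{j=1}^K\min\{1,t/s_j\}\le\PP[\|X\|_2\le t]\le\prod_{j=1}^K\min\{1,t/s_j\},\qquad
\E\vol(X_1,\dots,X_r)\ge c_Ks_1\cdots s_r .
\]
In particular, if exactly $r\ge0$ principal deviations exceed $t$, then
\begin{equation}\label{eq:volball}
\E\vol(X_1,\dots,X_r)\ge\frac{c_K\,t^r}{\PP[\|X\|_2\le t]},
\end{equation}
where the empty volume is one.
\end{lem}
\begin{proof}
In principal axes, the ball of radius $t$ lies between the cubes $[-t/\sqrt K,t/\sqrt K]^K$ and $[-t,t]^K$. For the volume, project onto the first $r$ axes.
\end{proof}

The first estimate shows that multiplying $t$ by a constant changes such a small-ball probability by at most a factor depending on that constant and on $K$. We use this without further comment. The next lemma, proved in Appendix \ref{app}, reduces the log-concave case to the Gaussian one.

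\begin{lem}\label{lem:lc}
Let $x\in\R^m$ be as in \eqref{eq:ens}, let $g$ be an independent standard normal vector, and let $\eta=m^{-3/2}/18$. For every Borel set $S$,
\[
\PP[x\in S]\le C\,\PP[(1+1/m)x+\eta g\in S].
\]
\end{lem}

\begin{remark}\label{rem:transfer}
After conditioning on $x$, the right side describes a deterministic matrix plus $\eta$ times the Gaussian ensemble with the same $E_j$. The constants in Table \ref{tab} depend only on the $E_j$. So a Gaussian probability bound that is uniform over deterministic shifts holds for log-concave ensembles, with $\mu$ replaced by $\eta\mu$ and a constant factor lost. For pencils, apply the lemma to $V_1$ and $V_2$ in turn.
\end{remark}

\section{Shattering for Definite Pencils}\label{sec:def}
By Lemma \ref{lem:rdef}, we must rule out two small singular values at every point of a line of Hermitian matrices. We do this by passing to a small Schur complement. Its derivative is a compression of $V$, so it moves quickly when the compressions are large. It is also a rational function of degree $O(n)$, so it cannot return to a small ball many times.

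\subsection{Preliminaries}
We treat two settings together. In the \textit{general setting} all matrices are arbitrary. In the \textit{Hermitian setting} they are Hermitian, and left and right frames always coincide.

Given $k$-frames $Z,Y$, write $[Z,Z_\perp]^HH[Y,Y_\perp]$ in blocks $H_{ij}$. When $H_{22}$ is invertible, define
\[
\Phi(H)=H_{11}-H_{12}H_{22}^{-1}H_{21},\qquad R=Y-Y_\perp H_{22}^{-1}H_{21},\qquad L^H=Z^H-H_{12}H_{22}^{-1}Z_\perp^H .
\]
Any inequality involving $\Phi(H)$ is understood to include the assertion that it is defined. Direct calculation gives
\begin{equation}\label{eq:schur}
HR=Z\Phi,\qquad\Phi=L^HHR,\qquad D\Phi(H)[E]=L^HER,\qquad R^HR\succeq I,\qquad L^HL\succeq I.
\end{equation}
In particular,
\begin{equation}\label{eq:schursv}
\sigma_{n-k+1}(H)\le\|\Phi(H)\|_2 .
\end{equation}
Write the polar decompositions as $R=U\Gamma_R$ and $L=W\Gamma_L$, with $k$-frames $U=U(H)$ and $W=W(H)$. Since $\Gamma_L,\Gamma_R\succeq I$, the map $X\mapsto\Gamma_LX\Gamma_R$ does not decrease Frobenius norms, and so it does not decrease volumes. In the Hermitian setting $L=R$.

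The first lemma is a converse to \eqref{eq:schursv}. Elgart and Schmidt \cite{ES} proved a related deterministic statement with a larger Schur complement.

\begin{lem}\label{lem:frames}
Let $H$ be invertible with $\sigma_{n-k+1}(H)\le t$. Choose $Y,Z$ uniformly at random, independently in the general setting and with $Z=Y$ in the Hermitian one. With probability at least $1/2$, $\|\Phi(H)\|_F\le C_knt$.
\end{lem}
\begin{proof}
If $Y^HH^{-1}Z$ is invertible, then so is $H_{22}$, and $\Phi=(Y^HH^{-1}Z)^{-1}$. Realize $Y$ and $Z$ as the polar factors of standard complex Gaussian $n\times k$ matrices $G$ and $G'$. By Markov's inequality, both have squared norm at most $16nk$ with probability at least $7/8$. It therefore suffices to show that $\sigma_k(G^HH^{-1}G')\ge c_k/t$ with probability at least $5/8$.

In the general setting, the singular value decomposition of $H^{-1}$ gives $\sigma_k(H^{-1}G')\ge\sigma_k(Q')/t$ for a $k\times k$ standard Gaussian matrix $Q'$. Conditionally on $G'$, we likewise have $\sigma_k(G^HH^{-1}G')\ge\sigma_k(Q)\sigma_k(H^{-1}G')$ for another such matrix $Q$. The claim follows.

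In the Hermitian setting, unitary invariance lets us assume that $H^{-1}=\diag(h_1,\dots,h_n)$ with $|h_1|,\dots,|h_k|\ge1/t$. Write the top $k$ rows of $G$ as $\diag(\sqrt{\xi_i})\,Q$, where $Q$ has unit rows. The $\xi_i$ are independent $\mathrm{Gamma}(k,1)$ variables, whose density is at most one. We have
\[
G^HH^{-1}G=Q^H\big(\diag(h_1\xi_1,\dots,h_k\xi_k)+N\big)Q,
\]
where $N$ is Hermitian and $(Q,N)$ is independent of the $\xi_i$. Wegner's estimate \cite{Wegner} states that, for a fixed $k\times k$ Hermitian matrix plus independent diagonal entries with densities at most $t$, the expected number of eigenvalues in an interval $I$ is at most $kt|I|$. So the middle factor has smallest singular value at least $1/(8kt)$ with probability at least $3/4$. Finally, $\sigma_k(Q)\ge c_k$ with probability at least $7/8$.
\end{proof}

\begin{lem}\label{lem:bezout}
Fix the frames and matrices $A,B,V_0,\dots,V_r$. Consider $\Phi(A+\sum_{i=0}^r\theta_iV_i-zB)$ as a function of $(\theta,z)$ on $\mathcal N=S^r\times\{0\}$ or on $\mathcal N=S^r\times\R$, where $S^r\subset\R^{r+1}$ is the unit sphere. Let $p=\dim\mathcal N\ge1$ and let $J\Phi$ be the $p$-dimensional Jacobian. For every $T>0$,
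\[
\int_{\mathcal N\cap\{\|\Phi\|_F\le T\}}J\Phi\le C_k(nT)^p .
\]
\end{lem}
\begin{proof}
The values of $\Phi$ have $K\le2k^2$ real orthonormal coordinates. We may assume $p\le K$, since otherwise $J\Phi=0$. By Cauchy--Binet, $J\Phi\le\sum_I|\det D\Phi_I|$, where $\Phi_I$ keeps a set $I$ of $p$ coordinates. Each coordinate is a real polynomial of degree at most $2n$ divided by $|\det H_{22}|^2$. A point of $\mathcal N$ with $\Phi_I=y$ and $\det D\Phi_I\ne0$ is thus a nonsingular solution of a square polynomial system, made up of $\|\theta\|_2^2=1$ and $p$ equations of degree at most $2n$. By B\'ezout's theorem there are at most $2(2n)^p$ such points. The area formula now bounds the integral by $\binom Kp\cdot2(2n)^p(2T)^p$.
\end{proof}

We will apply this lemma to independent copies $V_0,\dots,V_r$ of a Gaussian ensemble, using the following consequence of rotation invariance:
\begin{equation}\label{eq:rot}
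\begin{minipage}{0.85\linewidth}
For each $\theta\in S^r$, the matrix $\sum_i\theta_iV_i$ and its derivatives along an orthonormal basis of the tangent space are $r+1$ independent copies of $V$.
\end{minipage}
\end{equation}
For $r=1$, counting zeros along such a circle is the device Kane \cite{Kane} used to bound Gaussian surface area.

\subsection{The Compression Principle}
We begin with a single matrix.

\begin{thm}\label{thm:comp}
In either setting, let $V$ be Gaussian and $1\le k\le n$. Put $q(t)=\sup\PP[\|W^HVU\|_F\le t]$, where the supremum is over $k$-frames $U,W$, with $W=U$ in the Hermitian setting. For all $t>0$,
\[
q(t)\le\sup_A\PP[\sigma_{n-k+1}(A+V)\le t]\le C_k\,q(n^2t).
\]
\end{thm}
\begin{proof}
For the lower bound, take $A=\ell W_\perp U_\perp^H$, $Y=U$, and $Z=W$. As $\ell\to\infty$, $\Phi(A+V)\to W^HVU$. Apply \eqref{eq:schursv} and Fatou's lemma, noting that $\|W^HVU\|_F$ has no atom at $t$.

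For the upper bound, we may assume that $A$ is invertible, after adding a small multiple of $I$ and doubling $t$. Then $\det(A+V)$ is a nonzero polynomial in $x$, so $A+V$ is almost surely invertible. By Lemma \ref{lem:frames} and Fubini's theorem, it suffices to show for fixed frames and $T=C_knt$ that
\[
\PP[\|\Phi(A+V)\|_F\le T]\le C_k\,q(nT).
\]
For $0\le r\le2k^2$, let $\mathcal E_r$ be the set of deterministic matrices $H$ such that $\|\Phi(H)\|_F\le T$ and the Gaussian vector $W(H)^HVU(H)$ has exactly $r$ principal deviations above $nT$. We bound each probability $\PP[A+V\in\mathcal E_r]$ by $C_k\,q(nT)$.

If $\mathcal E_0$ is nonempty, then $q(nT)\ge c_k$ and there is nothing to prove. Let $r\ge1$. For $H\in\mathcal E_r$, \eqref{eq:volball} gives
\[
\E\vol(L^HV_1R,\dots,L^HV_rR)\ge\E\vol(W^HV_1U,\dots,W^HV_rU)\ge\frac{c_k(nT)^r}{q(nT)} .
\]
Take expectations in Lemma \ref{lem:bezout} with $\mathcal N=S^r\times\{0\}$. By \eqref{eq:schur} and \eqref{eq:rot},
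\[
|S^r|\cdot\PP[A+V\in\mathcal E_r]\cdot\frac{c_k(nT)^r}{q(nT)}\le C_k(nT)^r,
\]
which is the required bound.
\end{proof}

Since $q(n^2t)\le C_kn^{4k^2}q(t)$, the two sides agree up to a polynomial factor, uniformly in $t$ and in the covariance. We next allow the two small singular values to occur anywhere on a line.

\begin{thm}\label{thm:two}
Let $V$ be Gaussian and Hermitian, and let $B$ be Hermitian. Put
\[
q_B(t)=\sup_U\PP[\dist(U^HVU,\R\,U^HBU)\le t],
\]
where $U$ ranges over the $2$-frames for which $U^HBU$ is positive or negative definite, and $\sup\emptyset=0$. There is an absolute constant $C_0\ge1$ such that, for all Hermitian $A$ and all $t>0$,
\[
\PP\Big[\gamma(A+V,B)>C_0nt,\;\;\inf_{z\in\R}\sigma_{n-1}(A+V-zB)\le t\Big]\le Cn\,q_B(n^2t).
\]
\end{thm}
\begin{proof}
Write $H(z)=A+V-zB$. Make $A$ invertible by adding a real multiple of $I$ of norm less than $t$. This changes the Crawford number by less than $t$. On the event in question there is then, almost surely, a rational $z_0$ such that $H(z_0)$ is invertible and $\sigma_{n-1}(H(z_0))<2t$. Let $T=Cnt$ be the corresponding bound from Lemma \ref{lem:frames} with $k=2$, and choose $C_0$ so that $C_0nt-t>2T$. By that lemma and Fubini's theorem it suffices to bound, for a fixed frame $Y$, the probability of
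\[
\mathcal F=\{\gamma(A+V,B)>2T\ \text{ and }\ \|\Phi(z_0)\|_F\le T\text{ for some }z_0\in\R\},
\]
where $\Phi(z)=\Phi(H(z))$.

Suppose that $\mathcal F$ occurs and let $\mathcal Z=\{z\in\R:\|\Phi(z)\|_F\le2T\}$. By \eqref{eq:schur}, $\Phi'(z)=-R^HBR$. For a unit vector $a\in\C^2$, the vector $y=Ra$ has norm at least one, and
\[
y^H(A+V+iB)y=a^H\Phi(z)a-(z+i)\,a^H\Phi'(z)a .
\]
Consequently,
\begin{equation}\label{eq:speed}
|a^H\Phi'(z)a|\ge\frac{\gamma(A+V,B)-2T}{\sqrt{1+z^2}}>0\qquad(z\in\mathcal Z).
\end{equation}
In particular, $U^HBU$ is positive or negative definite for $z\in\mathcal Z$, where $U=U(H(z))$.

We claim that $\int_{\mathcal Z}\|\Phi'\|_F\,dz\ge T$. The function $\Phi$ is rational, and it is defined at all but finitely many points. Fill in its removable singularities and move to the right from $z_0$. If $\|\Phi\|_F$ reaches $2T$, the path traced until then has length at least $T$. If it does not, the integral diverges by \eqref{eq:speed}. This proves the claim.

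For $0\le r\le3$, let $\mathcal E_r$ be the set of Hermitian $H$ such that $\|\Phi(H)\|_F\le2T$, the matrix $U^HBU$ with $U=U(H)$ is positive or negative definite, and the component of $U^HVU$ orthogonal to $U^HBU$ has exactly $r$ principal deviations above $nT$. We have shown that
\begin{equation}\label{eq:sumr}
T\,\PP[\mathcal F]\le\sum_{r=0}^3I_r,\qquad I_r=\E\int_\R\mathbf 1_{\mathcal E_r}(H(z))\,\|\Phi'(z)\|_F\,dz .
\end{equation}
The map $X\mapsto\Gamma_RX\Gamma_R$ induces a map from Hermitian matrices modulo $\R\,U^HBU$ to Hermitian matrices modulo $\R\,R^HBR$. The induced map also does not decrease norms, and hence does not decrease volumes. So for $H\in\mathcal E_r$, including the case $r=0$, \eqref{eq:volball} gives
\[
\E\vol(R^HBR,R^HV_1R,\dots,R^HV_rR)\ge\|R^HBR\|_F\cdot\frac{c\,(nT)^r}{q_B(nT)} .
\]
Take expectations in Lemma \ref{lem:bezout} with $\mathcal N=S^r\times\R$ and radius $2T$. By \eqref{eq:schur} and \eqref{eq:rot}, we obtain $c\,(nT)^rI_r\le C(nT)^{r+1}q_B(nT)$. Substituting in \eqref{eq:sumr} yields $\PP[\mathcal F]\le Cn\,q_B(nT)$.
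\end{proof}

For a single Hermitian matrix, this says that worst-case level repulsion is decided by $2\times2$ matrices, whatever the covariance.

\begin{cor}\label{cor:gap}
Let $V$ be Gaussian and Hermitian and let $t>0$. With suprema over Hermitian $A$ and $2$-frames $U$,
\[
\sup_U\PP[\gap(U^HVU)\le t]\le\sup_A\PP[\gap(A+V)\le t]\le Cn\sup_U\PP[\gap(U^HVU)\le n^2t].
\]
\end{cor}
\begin{proof}
As $\ell\to\infty$, two eigenvalues of $\ell(I-UU^H)+V$ converge to those of $U^HVU$. This gives the lower bound. For the upper bound, apply Theorem \ref{thm:two} with $B=\ell I$ and $\ell>C_0nt$, so that the condition on the Crawford number is automatic. Then use $\inf_z\sigma_{n-1}(H-zI)=\gap(H)/2$, together with $\dist(X,\R I)=\gap(X)/\sqrt2$ for $2\times2$ Hermitian $X$.
\end{proof}

\subsection{Shattering and Its Obstruction}
\begin{thm}\label{thm:def}
Let $V$ be Hermitian and log-concave, let $\tau=\tdef$, and let $(\tA,\tB)$ be as in \eqref{eq:pert}.
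\begin{enumerate}
\item If $V$ is Gaussian and $\tau>0$, then for all Hermitian $A,B$ and all $\mu,\epsilon>0$,
\[
\PP\big[\gamma(\tA,\tB)\ge\mu\tau,\;\;\rdef(\tA,\tB)\le\epsilon\big]\le\frac{Cn^3\epsilon}{\mu\tau}.
\]
For log-concave $V$ the same bound holds with an additional factor $m^{3/2}$.
\item Let $0<\mu M\le1/10$. There are a pencil with $\|A\|_2,\|B\|_2\le2$ and $\gamma(A,B)\ge2\mu M$, and a random variable $\xi\ge0$ with $\E\xi^2=\tau^2$, such that $\rdef(\tA,\tB)\le\mu\xi+C\mu^2M^2$ whenever $\|V_1\|_2,\|V_2\|_2\le M$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Let $V$ be Gaussian. If $U^HBU$ is positive or negative definite, the component of $\mu U^HVU$ orthogonal to it is a Gaussian vector in $\R^3$ with second moment at least $\mu^2\tau^2$. Its largest principal deviation is at least $\mu\tau/\sqrt3$. The ensemble $\mu V$ therefore has $q_B(t)\le Ct/(\mu\tau)$ for every $B$.

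We may assume that $\sqrt2C_0n\epsilon<\mu\tau$, since the bound is trivial otherwise. On the event in question, Lemma \ref{lem:rdef} then gives a $\theta$ with $\sigma_{n-1}(\tA\cos\theta-\tB\sin\theta)\le\epsilon$. Dividing by the larger of $|\cos\theta|$ and $|\sin\theta|$, we find that
\[
\inf_{z\in\R}\sigma_{n-1}(\tA-z\tB)\le\sqrt2\epsilon\qquad\text{or}\qquad\inf_{z\in\R}\sigma_{n-1}(\tB-z\tA)\le\sqrt2\epsilon .
\]
Apply Theorem \ref{thm:two} conditionally on $V_2$ in the first case and on $V_1$ in the second. The log-concave case follows from Remark \ref{rem:transfer}, because $\gamma(\tA,\tB)\ge\mu\tau$ implies $\gamma(\tA,\tB)\ge\eta\mu\tau$.

(2) Let $U,P$ attain the minimum that defines $\tdef$, and set
\[
A=I-UU^H,\qquad B=UPU^H+2\mu MI.
\]
Write $U^HV_1U=bP+X$ with $b\in\R$ and $X$ orthogonal to $P$, and let $\xi=\|X\|_F$. Suppose that $\|V_1\|_2,\|V_2\|_2\le M$. Then $\tB\succeq\mu MI$, so the perturbed pencil is definite, and $|b|\le\sqrt2M$. At $z=\mu b$ we have $\tA-z\tB=I-UU^H+N$, where
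\[
\|N\|_2\le3\mu M,\qquad\|U^HNU-\mu X\|_2\le C\mu^2M^2 .
\]
The Schur complement with $Y=U$ thus has norm at most $\mu\xi+C\mu^2M^2$. Now apply \eqref{eq:schursv} and Lemma \ref{lem:rdef}.
\end{proof}

\begin{remark}
When $P$ is a multiple of $I$, the obstruction $U^HE_jU\in\R P$ is the Knill--Laflamme condition \cite{KL}. It says that the range of $U$ is a quantum code that detects every $E_j$.
\end{remark}

\section{Shattering Without Definiteness}\label{sec:indef}
An indefinite pencil can be close to having a Jordan block, and $\sigma_{n-1}$ does not detect this. We therefore work directly with the Wilkinson distance. Bounding the probability of a tube around $\Sigma$ is an approach that goes back to Demmel \cite{Demmel}; see also \cite{BCL}. The difficulty here is that $V$ moves only within a subspace, while the distance is measured in all of $\mathcal M^2$. Throughout this section $E_j\in\mathcal M$, and $\tau$ is $\tgen$ or $\tsym$ according to the choice of $\mathcal M$.

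\subsection{Structured Distance to a Multiple Eigenvalue}
Let $\mathcal X\subset\mathcal M^2$ be the closed cone of pencils $(a\,wu^T,b\,wu^T)$, where $a,b\in\C$, the vectors $u,w$ have unit norm, and $w=u$ in the symmetric case. Rank-one optimal perturbations are familiar from the unstructured Wilkinson problem \cite{AB,AAB}. The following proof, whose first step is the usual argument for dual varieties \cite{GKZ}, handles both classes.

\begin{lem}\label{lem:rankone}
Every $\mathbf P\in\mathcal M^2$ has a nearest point $\mathbf Q\in\Sigma$ with $\mathbf P-\mathbf Q\in\mathcal X$.
\end{lem}
\begin{proof}
Let $N=\dim_\C\mathcal M^2$. Take $\mathbf Q=(A,B)\in\Sigma$, let $\alpha/\beta$ be a multiple root of its determinant (any point, if the pencil is singular), and put $H=\beta A-\alpha B$. There are unit vectors $u,w$, equal in the symmetric case, with
\begin{equation}\label{eq:crit}
Hu=0,\qquad w^TH=0,\qquad w^TAu=w^TBu=0.
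\end{equation}
Indeed, if $H$ has nullity one, its adjugate is a nonzero multiple of $uw^T$, and \eqref{eq:crit} follows from Jacobi's formula. If the nullity is larger, we need only solve the single homogeneous equation $w^T(\bar\alpha A+\bar\beta B)u=0$ on kernels of dimension at least two, which is possible over $\C$.

By semialgebraic choice and $C^1$ cell decomposition \cite{vdD}, there is a semialgebraic set $\Sigma'\subset\Sigma$ of real dimension at most $2N-3$ with the following properties: $\Sigma\setminus\Sigma'$ is open in the smooth locus of $\Sigma$, and $(\alpha,\beta,u,w)$ can be chosen as a $C^1$ function on it. Differentiate $w^T(\beta A-\alpha B)u=0$ along $\Sigma\setminus\Sigma'$. By \eqref{eq:crit}, the derivatives of $\alpha,\beta,u,w$ contribute nothing. So $w^T(\beta\dot A-\alpha\dot B)u=0$ for every tangent vector $(\dot A,\dot B)$. The complex normal line at each point of $\Sigma\setminus\Sigma'$ is therefore contained in $\mathcal X$. This proves the lemma for any $\mathbf P$ that has a nearest point in $\Sigma\setminus\Sigma'$.

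Next fix any $\mathbf Q\in\Sigma$, and let $\Delta_0$ be the lowest-degree nonzero homogeneous part of $h\mapsto\Delta(\mathbf Q+h)$. If $\Delta_0(h)=0$, then Hurwitz's theorem gives $h_s\to h$ as $s\downarrow0$ with $\mathbf Q+sh_s\in\Sigma$. If $\mathbf Q$ is nearest to $\mathbf P$, it follows that $\operatorname{Re}\langle\mathbf P-\mathbf Q,h\rangle\le0$. The zero set of $\Delta_0$ is a complex cone of dimension $N-1$. So $\mathbf P-\mathbf Q$ is orthogonal to it, and all such $\mathbf P$ lie on one complex line through $\mathbf Q$.

The pencils with a nearest point in $\Sigma'$ thus form a semialgebraic set of real dimension at most $(2N-3)+2<2N$, whose complement is dense. A general $\mathbf P$ is a limit of pencils in the complement. Along a subsequence their nearest points converge to a nearest point of $\mathbf P$, and $\mathcal X$ is closed.
\end{proof}

For $y=(y',y'')\in\C^{2m}$, let $\mathcal V(y)=(\sum_jy_j'E_j,\sum_jy_j''E_j)$.

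\begin{thm}\label{thm:dist}
If $\tau>0$, then for every $\mathbf P\in\mathcal M^2$ there is $y\in\C^{2m}$ such that
\[
\mathbf P+\mathcal V(y)\in\Sigma\qquad\text{and}\qquad\|y\|_2\le d(\mathbf P)/\tau .
\]
\end{thm}
\begin{proof}
We use Ekeland's penalization argument \cite{Ekeland}. Fix $0<\tau'<\tau$, and let $y$ minimize the continuous, coercive function
\[
f(y)=d(\mathbf P+\mathcal V(y))+\tau'\|y\|_2 .
\]
Suppose that $d_0=d(\mathbf P+\mathcal V(y))$ is positive. By Lemma \ref{lem:rankone}, $\mathbf P+\mathcal V(y)=\mathbf Q+d_0\mathbf N$ with $\mathbf Q\in\Sigma$ and $\mathbf N=(a\,wu^T,b\,wu^T)$, where $|a|^2+|b|^2=1$. The complex linear functional $h\mapsto\langle\mathcal V(h),\mathbf N\rangle$ has norm $(\sum_j|\bar w^TE_j\bar u|^2)^{1/2}\ge\tau$. Choose a unit vector $h$ at which it is real and at most $-\tau$. For small $s>0$,
\[
d(\mathbf P+\mathcal V(y+sh))\le\|d_0\mathbf N+s\mathcal V(h)\|_F\le d_0-s\tau+O(s^2).
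\]
Hence $f(y+sh)<f(y)$, a contradiction. So $d_0=0$ and $\tau'\|y\|_2\le f(0)=d(\mathbf P)$. Let $\tau'\uparrow\tau$ and pass to a convergent subsequence.
\end{proof}

The vector $y$ is complex, while our noise has real coefficients. The next lemma, proved in Appendix \ref{app}, bridges the two.

\begin{lem}\label{lem:tube}
Let $p$ be a nonzero complex polynomial of degree at most $D$ in $m$ variables, and let $x\in\R^m$ be standard normal. For $r>0$, the probability that $p$ has a zero in $\C^m$ within distance $r$ of $x$ is at most $34Dmr$.
\end{lem}

\subsection{Shattering and Its Obstruction}
\begin{thm}\label{thm:indef}
Let $V$ be log-concave with values in $\mathcal M$, and let $(\tA,\tB)$ be as in \eqref{eq:pert}.
\begin{enumerate}
\item If $V$ is Gaussian and $\tau>0$, then for all $A,B\in\mathcal M$ and all $\mu,\epsilon>0$,
\[
\PP[\rho(\tA,\tB)\le\epsilon]\le\frac{200\,n^2m\,\epsilon}{\mu\tau}.
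\]
For log-concave $V$ the same bound holds with an additional factor $Cm^{3/2}$.
\item There are $A,B\in\mathcal M$ of spectral norm one, and a random variable $\xi\ge0$ with $\E\xi^2=\tau^2$, such that $\rho(\tA,\tB)\le\mu\xi+C\mu^2M^2$ whenever $\|V_1\|_2,\|V_2\|_2\le M$ and $0<\mu M\le c$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Let $V$ be Gaussian. By Lemma \ref{lem:wilk} it suffices to bound $\PP[d(\tA,\tB)\le\sqrt2\epsilon]$. Since $d$ is $1$-Lipschitz and the complement of $\Sigma$ is dense, we may assume that $(A,B)\notin\Sigma$. Then
\[
p(y)=\Delta\big((A,B)+\mu\mathcal V(y)\big)
\]
is a nonzero polynomial of degree at most $2n^2$ in $2m$ variables. Write $(V_1,V_2)=\mathcal V(x)$ with $x\in\R^{2m}$ standard normal. If $d(\tA,\tB)\le\sqrt2\epsilon$, then Theorem \ref{thm:dist} gives a complex zero of $p$ within $\sqrt2\epsilon/(\mu\tau)$ of $x$. Lemma \ref{lem:tube} yields the bound, since $34\cdot4\sqrt2<200$. For log-concave $V$, use Remark \ref{rem:transfer}.

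(2) Let $u,w$ attain the minimum that defines $\tau$, with $w=u$ in the symmetric case. After a unitary equivalence, which in the symmetric case is a congruence $X\mapsto Q^TXQ$, we may assume that $u=w=e_1$. Set
\[
A=I-e_1e_1^T,\qquad B=e_1e_2^T+e_2e_1^T,\qquad\xi=|(V_1)_{11}|,\qquad\nu=\mu M.
\]
For $|z|\le1$, the trailing $(n-1)\times(n-1)$ block of $\tA-z\tB$ is $I+O(\nu)$. Its scalar Schur complement is holomorphic there and has the form
\[
\phi(z)=\mu(V_1)_{11}-z^2+\psi(z),\qquad|\psi(z)|\le C_1(\nu|z|+\nu^2),
\]
with an absolute constant $C_1\ge1$. Take $c=1/(4C_1)$. On the circle $|z|=2C_1\nu$, Cauchy's estimate gives $|\psi'(z)|\le3C_1\nu<|2z|$. By Rouch\'e's theorem, $\phi'$ has a zero $z_*$ inside this circle. Subtracting $\phi(z_*)$ from the $(1,1)$ entry of $\tA$ makes $z_*$ a multiple root of the determinant. By Lemma \ref{lem:wilk}, $\rho(\tA,\tB)\le|\phi(z_*)|\le\mu\xi+C\nu^2$.
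\end{proof}

\begin{proof}[Proof of the Main Result]
Part (1) follows from the first parts of Theorems \ref{thm:def} and \ref{thm:indef}, since $m\le2n^2$. In the definite case we also use $\tau\le M/4$: if $\|V_1\|_2,\|V_2\|_2\le M$, then $\gamma(\tA,\tB)\ge(2-\sqrt2)\mu M\ge\mu\tau$. Part (2) follows from the second parts of the same theorems, because Markov's inequality gives $\PP[\xi>2\tau]\le1/4$ and $\PP[\|V\|_2>M]\le1/16$.
\end{proof}

Theorem \ref{thm:indef} places no bound on the norms of $A$ and $B$. As a result, it also covers the standard eigenvalue problem, in which only one matrix is perturbed.

\begin{cor}\label{cor:matrix}
Let $V$ be Gaussian with values in $\mathcal M$ and $\tau>0$. Let $A,J\in\mathcal M$ with $J$ unitary. With probability at least $1-200n^2m\epsilon/(\mu\tau)$, every matrix at spectral distance less than $\epsilon$ from $J^{-1}(A+\mu V)$ has simple eigenvalues.
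\end{cor}
\begin{proof}
Take $V_1=V$ and $B=\ell J$. Then $\tB=\ell S_\ell J$, where $S_\ell=I+\mu V_2J^{-1}/\ell$ tends to $I$ as $\ell\to\infty$. Suppose that $J^{-1}(\tA+E)$ has a multiple eigenvalue and $\|E\|_2<\epsilon$. Then $\Delta(S_\ell(\tA+E),\tB)=0$, so Lemma \ref{lem:wilk} gives $\rho(\tA,\tB)<\epsilon$ for all large $\ell$. Apply Theorem \ref{thm:indef} and Fatou's lemma.
\end{proof}

\section{Examples and Comparison with Existing Results}\label{sec:ex}
\subsection{Computing the Constants}
By rotating $U$, we may take $P=\diag(b_1,b_2)$ in the definition of $\tdef$, with $b_1\ge b_2\ge0$ and $b_1^2+b_2^2=1$. For a $2\times2$ Hermitian matrix $X$ we then have
\begin{equation}\label{eq:dist2}
\dist(X,\R P)^2=\|X\|_F^2-(b_1X_{11}+b_2X_{22})^2=2|X_{12}|^2+(b_2X_{11}-b_1X_{22})^2 .
\end{equation}

\paragraph{Wishart and GUE.} Let $G$ be $n\times n$ with independent $\mathcal N_\C(0,1/n)$ entries. The Wishart matrix $GG^H$ has density proportional to $e^{-n\tr X}$ on the positive definite cone, so it is log-concave. Its mean is $I$. For Hermitian $X$, the variance of $\tr(GG^HX)$ is $\|X\|_F^2/n$, as it is for $\mathrm{GUE}(n)$. Both ensembles therefore have $\tdef=\sqrt{3/n}$ and $\tgen=n^{-1/2}$. For $(\tA,\tB)=(A+\mu G_1G_1^H,B+\mu G_2G_2^H)$ with $A,B$ Hermitian, Theorem \ref{thm:def} gives
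\[
\PP\big[\gamma(\tA,\tB)\ge\mu\sqrt{3/n},\;\;\rdef(\tA,\tB)\le\epsilon\big]\le Cn^{13/2}\epsilon/\mu .
\]
Together with Proposition \ref{prop:grid} below, this settles the Wishart case left open in \cite[Section 3.3]{DDS25}. By Theorem \ref{thm:indef}, both ensembles also shatter arbitrary pencils.

\paragraph{Diagonal and other rank-one noise.} Let $E_j=f_jf_j^H$ with $\sum_jf_jf_j^H\succeq I$. For $U=[u_1,u_2]$, put $p_j=|u_1^Hf_j|^2$ and $q_j=|u_2^Hf_j|^2$. By \eqref{eq:dist2},
\[
\dist(U^HE_jU,\R P)^2\ge(p_j+q_j)^2-(p_j+q_j/\sqrt2)^2\ge q_j^2/2 .
\]
Since $\sum_jq_j\ge1$, we get $\tdef\ge(2m)^{-1/2}$. This covers diagonal noise, and also Hermitian Toeplitz noise built from Fourier vectors. If the $f_j$ are real, then $\tsym^2=\min_u\sum_j|u^Tf_j|^4\ge1/m$.

In particular, Gaussian diagonal noise shatters every symmetric pencil, with failure probability at most $200n^{7/2}\epsilon/\mu$, and it changes no off-diagonal entry. No ensemble with fewer coefficients has $\tsym>0$, because $n-1$ quadratic forms on $\C^n$ have a common nontrivial zero.

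\paragraph{Kronecker sums.} Let $n=q^2$ and $V=Z_1\otimes I+I\otimes Z_2$, with independent $Z_1,Z_2\in\mathrm{GUE}(q)$. Reshape the columns of $U$ into $q\times q$ matrices $X_1,X_2$ of unit Frobenius norm. In the last expression of \eqref{eq:dist2}, keep the contribution of $Z_2$ to the first term and that of $Z_1$ to the second. This gives
\begin{align*}
q\,\E\dist(U^HVU,\R P)^2&\ge2\|X_1^HX_2\|_F^2+\|b_2X_1X_1^H-b_1X_2X_2^H\|_F^2\\
&\ge b_2^2\|X_1X_1^H\|_F^2+b_1^2\|X_2X_2^H\|_F^2\ge1/q,
\end{align*}
where we used $\tr(X_1X_1^HX_2X_2^H)=\|X_1^HX_2\|_F^2$. Hence $\tdef\ge n^{-1/2}$, although the support of $V$ contains no matrix of rank one.

\paragraph{Hankel and Toeplitz.} Let $V=(x_{i+j-1})$ be Gaussian Hankel, and let $\hat u(\zeta)=\sum_ju_j\zeta^{j-1}$. Then $\E|u^TVu|^2$ is the mean of $|\hat u|^4$ over the unit circle, so $\tsym\ge1$. Apply Corollary \ref{cor:matrix} with $J$ the reversal permutation and $A=JT$, where $T$ is any Toeplitz matrix. With probability at least $1/2$, the Toeplitz matrix $\widetilde T=T+\mu JV$ is at distance at least $\mu/(800n^3)$ from every matrix with a multiple eigenvalue. Wilkinson \cite{Wilkinson} bounded this distance by $\|\widetilde T\|_2/\sqrt{\kappa^2-1}$ for any eigenvalue condition number $\kappa>1$. So all of these satisfy $\kappa\le1+800n^3\|\widetilde T\|_2/\mu$. This is a structure-preserving counterpart of the regularization theorem in \cite{BKMS}.

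Real symmetric Toeplitz noise $V=(x_{|i-j|+1})$ behaves differently. Let $b=\binom{2n-2}{n-1}$ and $\hat u(\zeta)=(1+i\zeta)^{n-1}/\sqrt b$. The coefficients of $\hat u(\zeta)\hat u(1/\zeta)=(i\zeta+i/\zeta)^{n-1}/b$ have squared norm $1/b$, so $\E|u^TVu|^2\le2/b$. For even $n$ we have $u^Tu=0$, so $U=[u,\bar u]$ is a frame, and $U^HVU$ has equal diagonal entries. Thus $\tsym$ and $\tdef$ are both $O(n^{1/4}2^{-n})$, and the linear rate fails for this ensemble.

\medskip
Finally, diagonal noise has $\tgen=0$. On indefinite Hermitian pencils it fails at every polynomial rate.

\begin{prop}\label{prop:fail}
Let $n\ge4$ be even, let $S$ be the nilpotent upper shift, and define Hermitian $A,B$ by $A+iB=S$. If $D_1,D_2$ are real diagonal matrices of norm at most $1/(16n)$, then $\rho(A+D_1,B+D_2)\le2^{-n}$.
\end{prop}
\begin{proof}
The change $(A,B)\mapsto(A+iB,A-iB)/\sqrt2$ rotates the pseudospectra and preserves $\rho$. It therefore suffices to study $H(\zeta)=S+D-\zeta(S^T+\bar D)$, where $D=D_1+iD_2=\diag(d_j)$. For $|\zeta|\le1/16$, define
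\[
y_0=0,\qquad y_1=1,\qquad y_{j+1}=\zeta y_{j-1}-(d_j-\zeta\bar d_j)y_j .
\]
By induction $|y_j|\le2^{1-j}$, and $H(\zeta)(y_1,\dots,y_n)^T=-y_{n+1}e_n$. So the whole disk $|\zeta|\le1/16$ lies in the $2^{-n}$-pseudospectrum.

On its boundary, $H(\zeta)$ is diagonally similar to $\sqrt\zeta\,(S-S^T)+D-\zeta\bar D$. This matrix is invertible, also with $D$ replaced by $sD$ for $s\in[0,1]$, because $\sigma_n(S-S^T)=2\sin\frac{\pi}{2n+2}\ge\frac2{n+1}$ and $\|D-\zeta\bar D\|_2\le\frac1{4n}$. When $D=0$ we have $\det H(\zeta)=\zeta^{n/2}$. The disk therefore contains $n/2\ge2$ eigenvalues.
\end{proof}

\subsection{From the Radius to a Grid}
Divide-and-conquer needs a grid that separates the eigenvalues and avoids a pseudospectrum. A lower bound on the shattering radius provides one.

\begin{prop}\label{prop:grid}
Let $\|A\|_2,\|B\|_2\le2$ and $0<\epsilon'<\epsilon$.
\begin{enumerate}
\item If $\rho(A,B)>\epsilon$, then the eigenvalues are at chordal distance at least $\epsilon/4$ from each other, and $\Lambda_{\epsilon'}(A,B)$ lies within chordal distance $8\epsilon'/\epsilon^2$ of them.
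\item Suppose that $\rdef(A,B)>\epsilon$. Let $N=\lceil13n^2/\epsilon\rceil$, $\epsilon'=\epsilon/(n^2N)$, and $g_j=\tan\big(\frac{\pi(j-1/2)}N-\frac\pi2\big)$ for $1\le j\le N$. Replace $(A,B)$ by $(A\cos\phi-B\sin\phi,\,A\sin\phi+B\cos\phi)$ with $\phi$ uniform in $[0,\pi)$. With probability at least $1-2/n$, the eigenvalues lie in distinct intervals $(g_j,g_{j+1})$ and $\Ldef_{\epsilon'}$ contains no $g_j$.
\end{enumerate}
\end{prop}
\begin{proof}
The function $\alpha/\beta\mapsto\sigma_n(\beta A-\alpha B)$ is $4$-Lipschitz in $\chi$. In both cases, the component of each eigenvalue thus contains the chordal disk or arc of radius $\epsilon/4$ about it. This gives the separation.

(1) By Lemma \ref{lem:wilk}, each eigenvalue $\lambda_i$ is holomorphic on the ball of all pencils within Frobenius distance $\epsilon$, and it stays in its own component. Rotate the sphere so that another eigenvalue of $(A,B)$ is at infinity. Then $|\lambda_i|\le4/\epsilon$ on the ball. Every point of $\Lambda_{\epsilon'}$ is an eigenvalue of a pencil at Frobenius distance at most $\epsilon'$, so the Schwarz lemma finishes the proof.

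(2) There is an $X$ with $X^H(A\cos\theta-B\sin\theta)X=\diag(\sin(\theta_i-\theta))$ and $\|X\|_2^2\le1/\gamma(A,B)\le1/\epsilon$ \cite{ElsnerSun}. Hence each point $\tan\theta$ of $\Ldef_{\epsilon'}$ has $\theta$ within $\pi\epsilon'/(2\epsilon)$ of some $\theta_i$ modulo $\pi$. After the rotation, each $\theta_i$ is uniform modulo $\pi$. Some $\theta_i$ is this close to a grid angle with probability at most $nN\epsilon'/\epsilon=1/n$. Some $\theta_i$ lies in the arc through infinity with probability at most $n/N\le1/n$. Finally, the grid spacing $\pi/N$ is less than $\epsilon/4$.
\end{proof}

Part (2) is the shattering hypothesis of the structured solver in \cite[Theorem 4.3]{DDS25}, with $1/\epsilon'$, the number of grid points, and their range all polynomial in $n/\epsilon$. The rotation preserves the Crawford number and any real linear structure shared by $A$ and $B$. That solver can therefore be paired with any log-concave ensemble for which $M/\tdef$ is polynomial in $n$. Moreover, $\rdef$ is Lipschitz by Lemma \ref{lem:rdef}. The guarantee thus survives rounding the perturbed pencil to $O(\log(n/\epsilon))$ bits, which covers the rounded diagonal noise discussed in \cite[Section 3.1]{DDS25} when the underlying density is log-concave.

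\subsection{Comparison with Existing Results}\label{sec:compare}
\begin{enumerate}
\item Nie \cite[Theorem 1.6]{Nie} considered jointly Gaussian matrices $H$ with $\PP[|w^HHu|>a]\ge1/2$ for all unit $u,w$ (with $w=u$ in the Hermitian case) and $\PP[\|H\|_2>s]\le1/8$. The conclusion there is $\PP[\sigma_n(H)\le t]\le C\sqrt{n^3st}/a$. That hypothesis may use the mean of $H$, whereas ours concerns the covariance alone. In return, Theorem \ref{thm:comp} needs no norm bound, gives the correct power of $t$, covers every $k$, and has a matching lower bound. With Remark \ref{rem:transfer} it also applies to uniformly distributed coefficients, a case listed as unsolved in \cite[Section 1.3]{Nie}.
\item For rank-one noise \cite{Wegner,Minami,CGK} and for invariant ensembles \cite{APSS}, the known eigenvalue counting bounds depend on $n$ better than ours do. The bounds of \cite{APSS} do not capture level repulsion, while Corollary \ref{cor:gap} gives the cubic gap tail for GUE uniformly in $A$. For continuum Schr\"odinger operators, where rank-one structure is absent, Dietlein and Elgart \cite{DE} obtained gap tails that decay like powers of $1/\log(1/t)$.
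\item For GUE noise, \cite[Theorem 3.8]{DDS25} shatters with respect to a grid at level $\mu^6\gamma(A,B)^2/(6n^{11})$. Theorem \ref{thm:def} and Proposition \ref{prop:grid} give a level of order $\mu^2/n^{13}$ with the same $O(1/n)$ failure probability. The Crawford number enters only through the allowed size of $\mu$.
\item At a fixed pair of eigenvectors, $(\sum_j|w^TE_ju|^2)^{1/2}$ is the ratio of a structured to an unstructured eigenvalue condition number \cite{KKT}. Theorem \ref{thm:dist} is a global version of that first-order comparison. Complex zeros of the discriminant, along rank-one lines, also drive Colbrook's deterministic shattering algorithm \cite{Colbrook}, in which the perturbation depends on the input.
\end{enumerate}

\section{Conclusion}
Up to polynomial factors in $n$, the second moments of the $1\times1$ and $2\times2$ compressions of a log-concave ensemble determine its worst-case shattering radius to first order in $\mu$. Several problems remain:
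\begin{enumerate}
\item When $\tau=0$, which power of $\mu$, if any, is attainable on pencils of bounded norm? Proposition \ref{prop:fail} shows that there may be none that is independent of $n$.
\item The dilation $n^2$ in Theorem \ref{thm:comp} cannot be reduced below order $n$, as $V=x_1I$ shows in the Hermitian setting with $k=1$. Is $n$ enough?
\item Our estimates hold for all pencils in a class. If the input is known to share the structure of $V$, fewer frames can occur, and a smaller family of compressions may suffice.
\end{enumerate}

\appendix
\section{Two Probabilistic Building Blocks}\label{app}
This appendix proves the two lemmas that do not involve matrices.

\begin{proof}[Proof of Lemma \ref{lem:lc}]
Let $f$ be the density of $x$. For a log-concave density on $\R^m$ with mean zero and identity covariance, \cite[Theorem 5.14]{LV} gives
\[
f(v)\ge e^{-Cm}\sup f\qquad\text{whenever }\|v\|_2\le1/9 .
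\]
Put $v=-g/(18\sqrt m)$, so that $\|v\|_2\le1/9$ with probability at least $3/4$. By log-concavity, the density of $(1+1/m)x+\eta g$ at a point $y$ satisfies
\[
\Big(1+\frac1m\Big)^{-m}\E f\Big(\frac{my+v}{m+1}\Big)\ge\frac3{4e}\,f(y)^{\frac m{m+1}}\big(e^{-Cm}f(y)\big)^{\frac1{m+1}}\ge c\,f(y).
\]
Integrating over $S$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tube}]
Let $v$ be uniform in the unit ball $\mathbb B\subset\R^m$ and independent of $x$. Let $\varrho(x,v)$ be the least modulus of a root of $\zeta\mapsto p(x+\zeta v)$, or $\infty$ if there is none. Condition on $v$ and on the component of $x$ orthogonal to $v$. Almost surely, $p$ has at most $D$ roots on the resulting complex line. The remaining coordinate of $x$ is standard normal, so
\begin{equation}\label{eq:line}
\PP[\varrho(x,v)\le s]\le Ds .
\end{equation}

Now fix $x$ such that $p(x)\ne0$ and $\Omega=\{v\in\mathbb B:\varrho(x,v)>s\}$ has at least half the volume of $\mathbb B$. Near $h=0$, expand
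\[
\log\frac{p(x+h)}{p(x)}=\sum_{j\ge1}L_j(h)
\]
in homogeneous polynomials. If $\zeta_i$ are the roots in the direction $v$, then $L_j(v)=-\frac1j\sum_i\zeta_i^{-j}$. Hence $|L_j|\le Ds^{-j}$ on $\Omega$.

The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that $\sup_{\mathbb B}|f|\le(4m|\mathbb B|/|\Omega|)^j\sup_\Omega|f|$ for every real polynomial $f$ of degree at most $j$. Applying it to $\operatorname{Re}(e^{i\phi}L_j)$ for all $\phi$ gives $|L_j|\le D(8m/s)^j$ on $\mathbb B$. For complex $h$ we have
\[
L_j(h)=\frac{2^j}{2\pi}\int_0^{2\pi}L_j\big(\operatorname{Re}(e^{i\phi}h)\big)e^{-ij\phi}\,d\phi ,
\]
and therefore $|L_j(h)|\le D(16m\|h\|_2/s)^j$. The series thus converges on the complex ball $\|h\|_2<s/(16m)$. By the identity theorem, $p(x+h)=p(x)\exp\sum_jL_j(h)$ on that ball, so $p$ has no zero there.

Take $s=17mr$. For almost every $x$ that lies within $r$ of a zero of $p$, we have shown that $\varrho(x,v)\le s$ with probability at least $1/2$ over $v$. By \eqref{eq:line}, such $x$ have probability at most $2Ds=34Dmr$.
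\end{proof}

\end{document}
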